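# Windup of Two-Layered Forgetting Recursive Least Squares with Reconfigured Forgetting: An Exact Bound for Frozen Data and a Divergent Example under Fading Excitation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-layered forgetting recursive least squares (TLF-RLS) with reconfiguration-based exponential forgetting (ReEF) keeps the covariance matrix well conditioned in order to suppress estimation windup. This paper determines how much suppression a condition number of at most $K$ provides in noise-free regression with $n$ parameters. When the augmented regressor matrix is frozen, an error is amplified by at most $\big((K+1)/(2\sqrt K)\big)^{n-1}$, however weak the excitation is and however fast the covariance varies. This constant is exact: suitably scheduled ReEF steps approach it after a single parameter jump. Under the assumption on the spread of the forgetting factors made in the original analysis, they still approach the value with exponent $n-2$. When the augmented regressor matrix may move freely and $n\ge3$, no bound in terms of $n$ and $K>1$ exists. Moreover, for $n\geq 3$ and any constant ReEF factors with $\lambda_{\max}>1-\mu$, where $\mu$ is the inner forgetting factor, the complete algorithm diverges exponentially for some fading, finitely exciting regressor and some initial covariance. A floor on the eigenvalues removes this instability.

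## 1 Introduction

Recursive least squares (RLS) needs forgetting to follow parameter changes. Without persistent excitation (PE), forgetting can cause large transient errors, known as estimation windup. Directional forgetting (DF) [2] and matrix forgetting [3, 4] address this problem by treating directions differently.

Tsuruhara and Ito [1] combine these ideas under finite excitation (FE). Their inner layer uses DF to build a positive definite augmented regressor matrix $\Phi(k)$, and their outer layer runs RLS on this matrix. The outer forgetting rule, ReEF, forgets most strongly along the eigenvectors that carry the most information. They give an ultimate bound on the condition number of the covariance [1, Theorem 2] and state global exponential convergence under FE [1, Theorem 3]. The step from a small condition number to small windup is supported by simulations. We ask for the best theorem that can justify this step.

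Existing bounds use other information.

- Without forgetting, the amplification of the error is at most the square root of the initial condition number [5, Section 3.3].
- For general forgetting, the Lyapunov analyses in [1, 6] use absolute upper and lower bounds on the covariance. A condition number does not control the ratio of these bounds.
- For frozen $\Phi$, the outer layer is a variable-metric proximal iteration. The standard theory assumes that the metric is monotone up to summable errors [7]. The elementary energy argument avoids that assumption but gives the bound $\kappa(\Phi)$, which deteriorates as the excitation becomes uneven.

The closest geometric results concern variable preconditioning. Knyazev and Lashuk [8] show that the gains of bounded condition number map a vector onto a circular cone, and they use this fact to obtain worst-case convergence rates; see also [9]. Gupta, Balakrishnan and Ramdas [10] bound the path length of unpreconditioned gradient flow on quadratics in terms of the dimension alone. We borrow the cone from [8] and the use of widely separated eigenvalues from [10]. Maxima of quadratic forms and adjoint systems are standard tools for linear inclusions [11]. We are not aware of an earlier overshoot bound for arbitrarily varying gains that depends only on their condition number and the dimension.

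The contributions are as follows, with $\omega(K)\triangleq(K+1)/(2\sqrt K)$.

1. For frozen $\Phi$, every outer forgetting rule whose modified covariance has condition number at most $K$ has windup at most $\omega(K)^{n-1}$ (Theorem 1).
2. This constant is optimal for all $n\ge2$ and $K>1$. It is approached with DF data, one parameter jump, and ReEF steps whose factors and tie-breaking are scheduled. Imposing Assumption 1 of [1] costs at most one factor $\omega(K)$ (Theorem 2).
3. For $n\ge3$ and constant ReEF factors, the error can diverge at a constant condition number when $\Phi(k)$ is prescribed freely. If $\lambda_{\max}>1-\mu$, it can also diverge on data generated by DF under FE (Theorem 3). Thus [1, Theorem 3] needs an additional hypothesis.
4. A one-line modification of ReEF restores the classical square-root bound for all data (Proposition 5).

Section 2 formulates the problem, and Section 3 constructs the extremal signals and gains. Section 4 proves the main results. Section 5 evaluates them numerically, and Section 6 concludes.

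*Notation.* $\|\cdot\|$ is the Euclidean or spectral norm, and $e_i$ is the $i$th coordinate vector. For symmetric $A\succ0$, $\sigma_{\max}(A)$ and $\sigma_{\min}(A)$ are the extreme eigenvalues, and $\kappa(A)$ is their ratio. A symmetric matrix is *simple* if its eigenvalues are distinct.

## 2 Problem Formulation and Preliminaries

### 2.1 Problem formulation

Consider the model $y(k+1)=\phi^T(k)\theta(k)$ with $\theta(k)\in\mathbb R^n$. Put $m(k)=\sqrt{1+\|\phi(k)\|^2}$ and $\psi(k)=\phi(k)/m(k)$. Every vector of norm less than one is a possible value of $\psi$, so we specify regressors through $\psi$. All regressors below are nonzero.

The inner layer [1, Algorithm 1] starts from $\Phi(0)=0$ and $X(0)=0$. If a sample raises the rank of $\Phi$, then $\psi\psi^T$ is added to $\Phi$ and $\psi y/m$ is added to $X$. Otherwise, with $\mu\in(0,1)$,

$$
\begin{aligned}
\Phi^+&=\mathcal D(\Phi,\psi)\triangleq\Phi-\mu\frac{\Phi\psi\psi^T\Phi}{\psi^T\Phi\psi}+\psi\psi^T,\\
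X^+&=X-\mu\frac{\Phi\psi\psi^TX}{\psi^T\Phi\psi}+\frac{\psi y}{m}.
\end{aligned}\tag{1}
$$

The outer layer has covariance $P(k)$ and information matrix $R(k)=P^{-1}(k)$. Forgetting replaces $R(k)$ by $\bar R(k)=L^{-1}(k)\succ0$, where $L(k)$ is the modified covariance. In information form, the update of [1] is

$$
\begin{aligned}
R(k+1)&=\bar R(k)+\Phi^2(k),\\
\hat\theta(k+1)&=\hat\theta(k)-P(k+1)\Phi(k)\big(\Phi(k)\hat\theta(k)-X(k)\big).
\end{aligned}\tag{2}
$$

Define

$$
A(k)=P(k+1)\bar R(k)=\big(I+L(k)\Phi^2(k)\big)^{-1},\qquad \Psi(k,j)=A(k-1)\cdots A(j).
$$

For a constant parameter, $X(k)=\Phi(k)\theta$, and the error $\tilde\theta=\hat\theta-\theta$ satisfies $\tilde\theta(k)=\Psi(k,j)\tilde\theta(j)$.

For a varying parameter and $\Phi(k)\succ0$, let $z(k)=\Phi^{-1}(k)X(k)$ be the estimate held by the inner layer. Then $\hat\theta(k+1)-z(k)=A(k)(\hat\theta(k)-z(k))$, and therefore

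$$
\hat\theta(k)-z(k)=\Psi(k,j)\big(\hat\theta(j)-z(j)\big)-\sum_{i=j}^{k-1}\Psi(k,i+1)\big(z(i+1)-z(i)\big).\tag{3}
$$

Thus $\|\Psi(k,j)\|$ governs the response to both initial errors and parameter jumps. We call it the *windup*. The objective is its best bound in terms of $n$ and $K$.

### 2.2 Preliminaries

**Definition 1.** A bounded regressor is FE if $\sum\phi(k)\phi^T(k)\succ0$ over some finite interval. It is PE if these sums are uniformly positive definite over all intervals of some fixed length.

**Definition 2.** A *ReEF step* takes an orthogonal decomposition $R(k)=U\operatorname{diag}(r_1,\dots,r_n)U^T$ with $r_1\ge\dots\ge r_n$ and sets

$$
\bar R(k)=U\operatorname{diag}(\lambda_1r_1,\dots,\lambda_nr_n)U^T,\qquad 0<\lambda_1<\dots<\lambda_n<1.
$$

As in [1], the factors may depend on $k$. Their distinctness is Assumption 2 of [1]. The other assumption of [1] is the following, and we impose it only where stated.

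**Assumption 1.** There is $\rho\in(0,1)$ such that $\lambda_n(k)/\lambda_1(k)\le\rho\,\kappa(P(k))$ for all $k$.

Under Assumption 1, a ReEF step satisfies $\kappa(L(k))\le\kappa(P(k))$ [1, Proposition 3].

For $K>1$, define $\vartheta\in(0,\pi/2)$ by

$$
c=\cos\vartheta=\frac{2\sqrt K}{K+1}=\frac1{\omega(K)},\qquad s=\sin\vartheta=\frac{K-1}{K+1}.
$$

A positive definite matrix of condition number at most $K$ turns every vector by at most $\vartheta$ (Appendix A).

## 3 Proposed Constructions

### 3.1 Generation of the augmented regressor matrix

We need two motions of the inner layer. In the first, $\Phi$ stays fixed while the inner estimate follows the parameter.

**Proposition 1.** Let $\Phi\succ0$. Then $\mathcal D(\Phi,\psi)=\Phi$ if and only if $\psi=\sqrt{\mu p}\,u$, where $u$ is a unit eigenvector of $\Phi$ with eigenvalue $p$. In that case,

$$
z(k+1)=z(k)-\mu uu^T\big(z(k)-\theta(k)\big).\tag{4}
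$$

*Proof.* The two rank-one terms in (1) cancel exactly when $\Phi\psi=p\psi$ and $\|\psi\|^2=\mu p$. Then $X^+=X-\mu uu^TX+\mu p\,uu^T\theta$. Multiplication by $\Phi^{-1}$ gives (4). ∎

In the second motion, a $2\times2$ matrix fades while its principal axis rocks between two nearby directions. Let

$$
J=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad Y=\begin{pmatrix}0&1\\1&0\end{pmatrix}.
$$

**Proposition 2.** Let $1-\mu<\beta<1$. There is $\alpha>0$ such that, for every small $\delta>0$ and either sign, some $\Phi\succ0$ and $\psi\neq0$ satisfy

$$
\mathcal D(\Phi,\psi)=\sqrt\beta\,J\Phi J,\qquad \Phi^2=e_1e_1^T\pm\alpha\delta Y+O(\delta^2).\tag{5}
$$

*Proof.* For $v\in(0,1)$, put

$$
\Phi=\begin{pmatrix}1&\delta\sqrt v\\ \delta\sqrt v&\delta^2\end{pmatrix},\qquad \psi=\delta\sqrt h\,e_2,\qquad h=\frac{(\beta-1+\mu)(1-v)}{1-\mu v}>0.
$$

Then

$$
\Phi^+=\begin{pmatrix}1-\mu v&(1-\mu)\delta\sqrt v\\(1-\mu)\delta\sqrt v&(1-\mu+h)\delta^2\end{pmatrix},
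$$

and $\det\Phi^+=\delta^2[(1-\mu)(1-v)+h(1-\mu v)]=\beta\det\Phi$.

At $\delta=0$, the equation $\operatorname{tr}\Phi^+=\sqrt\beta\operatorname{tr}\Phi$ has the simple root $v_0=(1-\sqrt\beta)/\mu\in(0,1)$. For small $\delta$, it therefore has a root $v=v_0+O(\delta^2)$. With this choice, $\Phi^+$ and $\sqrt\beta\,\Phi$ have the same eigenvalues.

Up to $O(\delta^3)$, the principal axes of $\Phi$ and $\Phi^+$ make the angles $\delta\sqrt{v_0}$ and $\delta\sqrt{v_0}(1-\mu)/\sqrt\beta$ with $e_1$. Taking their bisector as the new first axis gives (5) with

$$
\alpha=\tfrac12\sqrt{v_0}\,\big(1-(1-\mu)/\sqrt\beta\big)>0.
$$

Reversing the second axis changes the sign. ∎

### 3.2 Extremal gains

The next construction passes the error from each direction to the more weakly excited ones. Each transfer gains a factor close to $\omega(K)$.

**Proposition 3.** Let $n\ge2$, $K>1$ and $\varepsilon>0$. There are a simple diagonal $Q\succ0$ and matrices $S_1,\dots,S_b\succ0$ such that every $S_j$ and every $S_j+Q$ is simple with condition number less than $K$, and

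$$
T\triangleq(I+S_b^{-1}Q)^{-1}\cdots(I+S_1^{-1}Q)^{-1}\quad\text{satisfies}\quad\|T\|>\omega(K)^{n-1}-\varepsilon .
$$

*Proof.* Choose $K_0\in(1,K)$ with $\omega(K_0)^{n-1}>\omega(K)^{n-1}-\varepsilon$. Let $\vartheta_0$ be the angle associated with $K_0$, and put $t=\tan\vartheta_0$. Define unit vectors

$$
u_1=e_1,\qquad u_j=\cos\vartheta_0\,u_{j-1}+\sin\vartheta_0\,e_j\quad(2\le j\le n).
$$

Let $G_j$ act as

$$
\begin{pmatrix}1+2t^2&-t\\-t&1\end{pmatrix}
$$

in the orthonormal basis $(u_{j-1},e_j)$, and as the identity on the orthogonal complement. The displayed matrix has eigenvalues $1/(1\pm\sin\vartheta_0)$, so $\kappa(G_j)=K_0$. The matrix $N_j=G_je_je_j^T$ is idempotent, and

$$
(I-N_j)u_j=u_j-\sin\vartheta_0\,(e_j-tu_{j-1})=\omega(K_0)u_{j-1}.\tag{6}
$$

Take $Q=\operatorname{diag}(q_i)$ with $q_i=\delta^{2(n-i)}$, and put $t_j=1/(\delta q_j)$. The matrix $G_jQ$ preserves both $\mathcal E_j=\operatorname{span}(e_1,\dots,e_j)$ and $\mathcal E_j^\perp$. On $\mathcal E_j^\perp$, the map $\exp(-t_jG_jQ)$ is a contraction. On $\mathcal E_j$,

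$$
t_jG_jQ=\delta^{-1}N_j+O(\delta).
$$

The matrices $e^{-\tau N_j}=I-(1-e^{-\tau})N_j$ are bounded uniformly in $\tau\ge0$. Variation of constants and Gronwall's inequality therefore give $\exp(-t_jG_jQ)\to I-N_j$ on $\mathcal E_j$ as $\delta\to0$. By (6),

$$
\exp(-t_2G_2Q)\cdots\exp(-t_nG_nQ)u_n\longrightarrow\omega(K_0)^{n-1}e_1 .
$$

Fix a small $\delta$. Replace each exponential by $M$ identical factors $(I+S^{-1}Q)^{-1}$, where $S=(M/t_j)G_j^{-1}$. As $M\to\infty$, their product tends to the exponential and $\kappa(S+Q)\to K_0$. Fix a large $M$. Finally, an arbitrarily small perturbation of each $S$ makes both $S$ and $S+Q$ simple. ∎

### 3.3 Realization by ReEF

The gains of RLS cannot be chosen freely, because they must obey (2). Nevertheless, ReEF can reproduce the product $T$.

**Proposition 4.** Let $Q$, $S_j$ and $T$ be as in Proposition 3, and let $\eta>0$.

(a) Suppose that $\Phi^2(k)=Q$ for $k\ge k_1$. There are $P(0)\succ0$, a sequence of ReEF steps and $N>k_1$ such that:

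- $\kappa(P(k))\le K$ and $\kappa(L(k))\le K$ for all $k$;
- $\|L(k)\|\le\eta$ for $k<k_1$;
- $\|\Psi(N,k_1)-T\|\le\eta$;
- $P(k)$ and the factors are constant for $k\ge N$.

(b) Add one coordinate. Suppose that all $\Phi(k)$ are block diagonal and that $\Phi^2(k)=\operatorname{diag}(q_0,Q)$ for $k\ge k_1$. Let $q_0/\|Q\|$ be sufficiently large, depending only on $K$, $\eta$ and the matrices $S_j^{-1}Q$. Then (a) holds with $T$ approximating the lower block of $\Psi(N,k_1)$, and Assumption 1 holds as well.

*Proof.* See Appendix B. ∎

## 4 Stability Analysis

We first prove the upper bound and its optimality. We then let $\Phi(k)$ move, and finally modify ReEF.

**Theorem 1.** Suppose that $\Phi^2(k)=Q\succeq0$ and $\kappa(L(k))\le K$ for $k\ge k_0$. Let $q_1<\dots<q_d$ be the distinct eigenvalues of $Q$. Then, for all $k\ge j\ge k_0$,

$$
\|\Psi(k,j)\|\le\prod_{i=2}^{d}\Big(c^2+s^2\frac{q_{i-1}}{q_i}\Big)^{-1/2}\le\Big(\frac{K+1}{2\sqrt K}\Big)^{n-1}.\tag{7}
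$$

No relation between successive matrices $L(k)$ is required.

*Proof.* We construct a common Lyapunov function for the transposed steps. Let $E_i$ be the spectral projector of $q_i$. Define

$$
M_l=\sum_{i\le l}E_i+\sum_{i>l}\frac{q_l}{q_i}E_i\qquad(1\le l\le d).
$$

Put $w_1=1$ and, for $l\ge2$, put $\tau_l=q_{l-1}/q_l\in[0,1)$ and $w_l=w_{l-1}/(c^2+s^2\tau_l)$. Consider

$$
\mathcal V(g)=\max_{1\le l\le d}\frac{g^TM_lg}{w_l}.
$$

Since $0\preceq M_l\preceq I$, $M_d=I$ and $w_l\ge1$,

$$
\|g\|^2/w_d\le\mathcal V(g)\le\|g\|^2.\tag{8}
$$

Let $L\succ0$ satisfy $\kappa(L)\le K$. Take $h\ne0$, put $g=(I+QL)^{-1}h$, and let $l$ attain the maximum in $\mathcal V(g)$. Because $h=g+QLg$ and $M_l\succeq0$,

$$
h^TM_lh\ge g^TM_lg+2g^TM_lQLg.\tag{9}
$$

We show that the last term is nonnegative.

*(a) $l=1$.* Here $M_1Q=q_1I$, so the term equals $2q_1g^TLg\ge0$.

*(b) $l\ge2$.* Here $M_lQ=q_lH$, where $H=\sum_i\min\{q_i/q_l,1\}E_i$. Put

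$$
a=\sum_{i<l}\|E_ig\|^2,\qquad a'=\sum_{i\ge l}\frac{q_l}{q_i}\|E_ig\|^2 .
$$

Then $g^TM_lg=a+a'$ and $g^TM_{l-1}g=a+\tau_la'$. Comparing the indices $l$ and $l-1$ in the maximum gives

$$
a+\tau_la'\le(c^2+s^2\tau_l)(a+a').
$$

This is equivalent to $(1-\tau_l)(s^2a-c^2a')\le0$. Hence $a\le c^2(a+a')\le c^2\|g\|^2$, and

$$
g^THg\ge\|g\|^2-a\ge s^2\|g\|^2 .
$$

Since $H^2\preceq H$, we also have $g^THg\ge\|Hg\|^2$. The geometric mean of these two inequalities is

$$
g^THg\ge s\,\|g\|\,\|Hg\|.
$$

Thus the angle between $Hg$ and $g$ is at most $\pi/2-\vartheta$. The angle between $g$ and $Lg$ is at most $\vartheta$. Consequently, $(Hg)^TLg\ge0$.

In both cases, (9) gives $\mathcal V(h)\ge\mathcal V(g)$. Therefore no $A^T(k)$ increases $\mathcal V$, and neither does $\Psi^T(k,j)$. By (8), $\|\Psi^T(k,j)\|^2\le w_d\le c^{-2(n-1)}$, which is (7). ∎

**Remark 1.** The theorem also covers $\Phi(k)=\gamma(k)\Phi$ with arbitrary scalars $\gamma(k)>0$, since they can be absorbed into $L(k)$. If $\Phi$ is replaced $\ell$ times, the bound $\omega(K)^{(\ell+1)(n-1)}$ follows by multiplication. For ReEF under Assumption 1, it suffices that $\kappa(P(k))\le K$.

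**Corollary 1.** Suppose that (1) keeps a simple matrix $\Phi\succ0$ fixed and that $\kappa(L(k))\le K$ for $k\ge k_0$. Let the parameter jump from $\theta$ to $\theta'$ at $k_0$, with $\hat\theta(k_0)=z(k_0)=\theta$. Then

$$
\|\hat\theta(k)-\theta'\|\le\sqrt n\,\omega(K)^{n-1}\|\theta-\theta'\|\qquad(k\ge k_0).
$$

*Proof.* By (4), each coordinate of $z$ in the eigenbasis of $\Phi$ moves monotonically towards that of $\theta'$. Hence, in that basis,

$$
\|z(k)-\theta'\|+\sum_{i=k_0}^{k-1}\|z(i+1)-z(i)\|\le\|\theta-\theta'\|_1\le\sqrt n\,\|\theta-\theta'\|.
$$

Now apply (3) and Theorem 1. ∎

The next result shows that the constant in Theorem 1 cannot be improved, even within the two-layer algorithm.

**Theorem 2.** Let $n\ge2$, $K>1$, $\mu\in(0,1)$ and $\varepsilon>0$. There are an FE, non-PE regressor, a jump from $\theta$ to $\theta'\neq\theta$ at time $n$, an initial covariance, and a sequence of ReEF steps with the following properties.

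1. The matrix $\Phi(k)$ generated by the inner layer is constant, simple and positive definite for $k\ge n$.
2. For all $k$, $\kappa(P(k))\le K$ and $\kappa(L(k))\le K$. Moreover, $\sup_k\lambda_n(k)<1$, and $P(k)$ is eventually constant.
3. The estimate equals $\theta$ up to time $n$, but for some $N>k_1>n$,
$$
\|\Psi(N,k_1)\|\ge\omega(K)^{n-1}-\varepsilon,\qquad\frac{\|\hat\theta(N)-\theta'\|}{\|\theta-\theta'\|}\ge\omega(K)^{n-1}-\varepsilon .
$$

For $n\ge3$, Assumption 1 can be imposed in addition, with the exponent $n-1$ replaced by $n-2$.

*Proof.* Take $Q$, $S_j$ and $T$ from Proposition 3 with accuracy $\varepsilon/2$. A common scaling of $Q$ and the $S_j$ leaves $T$ unchanged. We may therefore assume $Q^{1/2}=\operatorname{diag}(p_i)\prec I$. Let $\theta-\theta'$ be a unit vector at which $T$ attains its norm, and set $\hat\theta(0)=\theta$.

Choose $\psi(i-1)=\sqrt{p_i}\,e_i$ for $1\le i\le n$, so that $\Phi(n)=Q^{1/2}$. Next, run $\ell$ times through the vectors $\sqrt{\mu p_i}\,e_i$, ending at time $k_1=n(\ell+1)$. Afterwards, use only $\sqrt{\mu p_1}\,e_1$. This regressor is FE and not PE. By Proposition 1, $\Phi$ stays fixed, and

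$$
\sup_{k\ge k_1}\|z(k)-\theta'\|\le(1-\mu)^\ell,\qquad\sum_{k\ge k_1}\|z(k+1)-z(k)\|\le\sqrt n\,(1-\mu)^\ell .\tag{10}
$$

Apply Proposition 4(a), which gives property 2. Before time $k_1$ we have $\|A(k)-I\|\le\eta/(1-\eta)$. Thus $\hat\theta(k_1)\to\theta$ as $\eta\to0$ with $\ell$ fixed. Equations (3) and (10) and Theorem 1 now yield

$$
\limsup_{\eta\to0}\big\|\hat\theta(N)-\theta'-T(\theta-\theta')\big\|\le(2+\sqrt n)\,\omega(K)^{n-1}(1-\mu)^\ell .
$$

Choosing $\ell$ large and then $\eta$ small proves property 3.

For the last statement, use Proposition 3 in dimension $n-1$ together with Proposition 4(b). After choosing $q_0/\|Q\|$, scale $q_0$, $Q$ and the $S_j$ together so that $\Phi\prec I$. Take $\theta-\theta'$ in the lower block. The estimates above are unchanged. ∎

**Remark 2.** The schedule in Theorem 2 varies the factors and selects the eigenbasis when eigenvalues coincide. The theorem therefore identifies what can be deduced from the condition number. It does not describe every fixed tuning.

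The schedule also uses factors close to one, which is unavoidable when $\kappa(\Phi)^2\gg K$. Indeed, if $\Phi$ is frozen and $\lambda_n(k)\le\lambda<1$, then (2) gives $\limsup\sigma_{\min}(R(k))\le\sigma_{\min}(Q)/(1-\lambda)$ and $\sigma_{\max}(R(k+1))\ge\sigma_{\max}(Q)$. Hence $1-\lambda\le K/\kappa(\Phi)^2$.

When $\Phi(k)$ moves, neither scheduling nor ties are needed, and the windup becomes infinite.

**Theorem 3.** Let $n\ge3$, and fix $\rho\in(0,1)$ and constant factors $0<\lambda_1<\dots<\lambda_n<1$. Let $\theta$ be constant. In each of the following settings, the data and $P(0)\succ0$ can be chosen so that every $P(k)$ is simple, Assumption 1 holds, and $\|\tilde\theta(k)\|$ grows exponentially for all $\tilde\theta(0)$ outside a hyperplane.

(a) Any $\mu\in(1-\lambda_n,1)$ is given, and $\Phi(k)$ and $X(k)$ are generated by the inner layer from a bounded FE regressor.

(b) Any $K\ge\lambda_n/(\rho\lambda_1)$ is given, the matrices $\Phi(k)\succ0$ are prescribed directly, and $X(k)=\Phi(k)\theta$. In this case, $\kappa(P(k))=K$ for all $k$, and $\kappa(\Phi(k))$ is constant.

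*Proof.* We construct an unstable orbit in the plane of the two smallest eigenvalues and then embed it in $\mathbb R^n$.

*Step 1: self-similar orbits.* Put $a=(\lambda_n+\lambda_{n-1})/2$ and $b=(\lambda_n-\lambda_{n-1})/2$. Choose $\beta$ with

$$
\max\{1-\mu,\sqrt{\lambda_{n-1}\lambda_n}\}<\beta<\lambda_n .
$$

In case (b), use any auxiliary $\mu\in(1-\lambda_n,1)$.

For $t>x>0$ and $\varphi\in(0,\pi/2)$, let

$$
Z=J\cos\varphi+Y\sin\varphi,\qquad R_*=tI+xZ,\qquad F=aI-bZ .
$$

Since $Z^2=I$, ReEF with the factors $\lambda_{n-1},\lambda_n$ maps $R_*$ to $FR_*$. Define $Q_*=\beta JR_*J-FR_*$. Expansion gives $Q_*=\chi_0I+\chi_1J+\chi_2Y$, where

$$
\begin{aligned}
\chi_0&=(\beta-a)t+bx,\\
\chi_1&=\big(bt+(\beta-a)x\big)\cos\varphi,\\
\chi_2&=\big(bt-(\beta+a)x\big)\sin\varphi .
\end{aligned}\tag{11}
$$

If $Q_*\succ0$, then

$$
R_j=\beta^jJ^jR_*J^j,\qquad\Phi_j^2=\beta^jJ^jQ_*J^j\tag{12}
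$$

solves the information recursion in (2).

Along this orbit, $R_{j+1}\tilde\theta_{j+1}=\bar R_j\tilde\theta_j$. Thus $\zeta_j=J^jR_j\tilde\theta_j$ satisfies

$$
\zeta_{j+1}=JF\zeta_j,\qquad\|\tilde\theta_j\|=\beta^{-j}\|R_*^{-1}\zeta_j\|.
$$

The matrix $JF$ has trace $-2b\cos\varphi$ and determinant $-\lambda_{n-1}\lambda_n$. Its dominant eigenvalue is therefore real, with modulus

$$
\varrho(\varphi)=b\cos\varphi+\sqrt{b^2\cos^2\varphi+\lambda_{n-1}\lambda_n}.\tag{13}
$$

If $\varrho(\varphi)>\beta$, all planar errors outside one line grow exponentially.

*Step 2: an unstable orbit that DF can generate.* Put $\nu=\beta^2-\lambda_{n-1}\lambda_n>0$. Consider the point

$$
t_0=\beta+a,\qquad x_0=b,\qquad\cos\varphi_0=\frac{\nu}{2\beta b}.
$$

The angle $\varphi_0\in(0,\pi/2)$ exists because $\nu-2\beta b=(\beta-\lambda_n)(\beta+\lambda_{n-1})<0$. At this point,

$$
Q_*=2\nu e_1e_1^T,\qquad\varrho(\varphi_0)=\beta,\qquad\kappa(R_*)=\frac{\beta+\lambda_n}{\beta+\lambda_{n-1}}<\frac{\lambda_n}{\lambda_1}.
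$$

Here $\partial_\varphi\chi_0=\partial_\varphi\chi_2=0$, so the Jacobian determinant of (11) has modulus $2\beta b\nu\sin^2\varphi_0\ne0$. Hence $(t,x,\varphi)$ is locally a smooth function of $(\chi_0,\chi_1,\chi_2)$.

Moreover, $\partial\varphi/\partial\chi_2\ne0$. Otherwise some tangent vector would have $d\varphi=d\chi_0=d\chi_1=0$ and $d\chi_2\ne0$. The first two lines of (11) would then give a homogeneous system for $(dt,dx)$ with determinant

$$
(\beta-a)^2-b^2=(\beta-\lambda_n)(\beta-\lambda_{n-1})\ne0 .
$$

This forces $dt=dx=0$ and hence $d\chi_2=0$, a contradiction.

Take $\Phi$ from Proposition 2, and put $\Phi_*=\sqrt{2\nu}\,\Phi$ and $Q_*=\Phi_*^2\succ0$. The corresponding angle is $\varphi=\varphi_0\pm C\delta+O(\delta^2)$ with $C\ne0$. For one of the two signs and small $\delta$, we have $\varphi<\varphi_0$, so $\varrho(\varphi)>\beta$.

Let $Q_-$ be the rank-one spectral component of $Q_*$ belonging to its smaller eigenvalue. It tends to zero with $\delta$. Fix $\delta$ so small that, in addition, $R_*-Q_-$ is simple and positive definite and $\kappa(R_*)<\lambda_n/\lambda_1$.

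The map $\mathcal D$ commutes with orthogonal changes of coordinates, and $\mathcal D(\gamma\Phi,\sqrt\gamma\psi)=\gamma\mathcal D(\Phi,\psi)$. Therefore, for a suitable $\psi_*$, the regressors $\beta^{j/4}J^j\psi_*$ generate exactly the matrices $\Phi_j$ of (12). The whole planar orbit can also be scaled down by any constant.

*Step 3: case (a).* Use $\psi(i-1)=\sqrt{p_i}\,e_i$ for $1\le i\le n-2$. In the last two coordinates, accumulate the smaller and then the larger spectral component of $\Phi_*$. This gives $\Phi(n)=\operatorname{diag}(p_1,\dots,p_{n-2},\Phi_*)$. Continue with the planar regressors of Step 2. The resulting regressor is bounded and FE.

Take $R(0)$ block diagonal, with first entries $p_1^2,\dots,p_{n-2}^2$. Let $\xi_+>\xi_-$ be the eigenvalues of $R_*-Q_-$. Give the last block of $R(0)$ the eigenvectors of $R_*-Q_-$ and the eigenvalues $\xi_+\lambda_{n-1}^{-n}$ and $\xi_-\lambda_n^{-n}$.

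As long as the blocks keep their order, the $i$th entry lies in $[\lambda_1^np_i^2,\ p_i^2/(1-\lambda_n)]$. The last block stays simple, equals $R_*$ at time $n$, and follows (12) afterwards. Choose $p_1<1$, the ratios $p_{i+1}/p_i$ sufficiently small, and finally the scale of the planar orbit sufficiently small. By induction, the order is then strict at all times and $\kappa(R(k))\ge\lambda_n/(\rho\lambda_1)$. Since $\Psi(n,0)$ is invertible, Step 1 gives the claim.

*Step 4: case (b).* Choose

$$
K\sigma_{\min}(R_*)=r_1>\dots>r_{n-2}>\sigma_{\max}(R_*).
$$

Extend $R_j$ in (12) by the diagonal entries $\beta^jr_i$, and extend $\Phi_j^2$ by the entries $\beta^j(\beta-\lambda_i)r_i>0$. Then (2) holds, both condition numbers are constant, and Step 1 applies. ∎

**Remark 3.** Part (a) contradicts [1, Theorem 3] as stated. The gap lies in [1, Proposition 1], which takes a uniform lower bound on $\Phi(k)$ from [2]. The algorithm in [2] suspends forgetting for small regressors. The update (1) has no such dead zone, and our regressor fades. Our $P(0)$ is not a multiple of the identity, as Assumption 1 requires at $k=0$.

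In part (a), $\kappa(P(k))$ is unbounded. In part (b) it is constant, but the data are not generated by DF.

Fading alone does not cause divergence. The examples also use the fact that a ReEF step can push an eigenvalue below the one that was smallest. Assumption 1 prevents this only for the largest eigenvalue. A floor prevents it for all of them, and then the classical argument of [5] applies.

**Proposition 5.** In Definition 2, replace $\lambda_ir_i$ by $\max\{\lambda_ir_i,\lambda_nr_n\}$. For a given $R(k)$, this does not increase $\kappa(L(k))$. For every sequence $\Phi(k)\succeq0$,

$$
\|\Psi(k,j)\|\le\sqrt{\kappa(P(j))}\qquad(k\ge j).
$$

*Proof.* The floor leaves $\sigma_{\max}(\bar R)$ unchanged and cannot lower $\sigma_{\min}(\bar R)$, which proves the first claim. It also gives $\bar R\preceq\lambda_nR$ and $\sigma_{\min}(\bar R)=\lambda_n\sigma_{\min}(R)$.

Let $x(k)=\Psi(k,j)x(j)$ and $V(k)=x^T(k)R(k)x(k)$. Then

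$$
V(k+1)=x^T\bar R(\bar R+\Phi^2)^{-1}\bar Rx\le x^T\bar Rx\le\lambda_n(k)V(k).
$$

In addition, $\sigma_{\min}(R(k+1))\ge\lambda_n(k)\sigma_{\min}(R(k))$. Hence $V(k)/\sigma_{\min}(R(k))$ is nonincreasing. This quotient is at least $\|x(k)\|^2$, and at time $j$ it is at most $\kappa(P(j))\|x(j)\|^2$. ∎

**Remark 4.** The decay $V(k+1)\le\lambda_n(k)V(k)$ used in [1] is preserved. For $n=2$, Assumption 1 makes the floor inactive, so the restriction $n\ge3$ in Theorem 3 is necessary.

## 5 Numerical Examples

The following values are evaluations of the formulas above.

**Example 1 (frozen data).** The table compares the exact worst case $\omega(K)^{n-1}$ with the bound $\sqrt K$ obtained with the floor.

| $K$ | $n=4$ | $n=10$ | With the floor, any $n$ |
|---|---|---|---|
| 4 | 1.95 | 7.45 | 2 |
| 10 | 5.26 | 146 | 3.16 |
| 100 | 129 | $2.1\times10^6$ | 10 |

**Example 2 (moving data).** Simulation 3 of [1] uses $n=4$, $\mu=0.99$, the factors $0.01,0.02,0.03$, and $\lambda_4=\min\{0.99,\ 0.01\rho\kappa(P)\}$. This rule returns $0.99$ whenever Assumption 1 holds for that value. Theorem 3(a) therefore applies to this tuning, with our regressor in place of the plant simulated in [1].

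For an explicit orbit of the kind used in part (b), take $\beta=0.5$, $t=0.75$, $x=0.48$ and $\cos\varphi=0.55$. Equation (11) gives

$$
(\chi_0,\chi_1,\chi_2)\approx(0.2229,\ 0.1954,\ -0.1042).
$$

Since $(\chi_1^2+\chi_2^2)^{1/2}\approx0.2214<\chi_0$, we have $Q_*\succ0$. With $r_1=30$ and $r_2=2$, the condition number of $P(k)$ is about $111$ at every step, and Assumption 1 holds with $\rho=0.99$.

By (13), $\varrho/\beta\approx1.159$. The error can thus grow by more than $2\times10^6$ in 100 steps. With the floor, the amplification on the same data is less than $11$.

## 6 Conclusion

For a frozen augmented regressor matrix, a condition number of at most $K$ limits the windup of the outer layer to exactly $\big((K+1)/(2\sqrt K)\big)^{n-1}$ in the worst case. This guarantee does not depend on the excitation level, but its exponential dependence on the number of parameters is unavoidable. For freely moving data and $n\ge3$, the condition number gives no guarantee. With constant factors and $\lambda_{\max}>1-\mu$, TLF-RLS with ReEF can even diverge under fading FE. An eigenvalue floor gives a dimension-free bound for all data.

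Two questions remain. Under Assumption 1, our bounds for frozen data differ by one factor $\omega(K)$. We also do not know whether constant-factor ReEF can diverge on DF-generated data while Assumption 1 holds and the condition number stays bounded.

## Appendix A. Kantorovich's Inequality

**Lemma 1 (Kantorovich).** If $L\succ0$ and $\kappa(L)\le K$, then $g^TLg\ge c\,\|g\|\,\|Lg\|$ for all $g$.

*Proof.* Scale $L$ so that $I\preceq L\preceq KI$. Then $(L-I)(KI-L)\succeq0$, which gives

$$
(K+1)g^TLg\ge\|Lg\|^2+K\|g\|^2\ge2\sqrt K\,\|g\|\,\|Lg\|.\qquad∎
$$

## Appendix B. Proof of Proposition 4

*Part (a).* Choose $K_1<K$ larger than all $\kappa(S_j)$ and $\kappa(S_j+Q)$. We use four kinds of ReEF steps.

- **Wait.** Use distinct factors arbitrarily close to one.
- **Flatten.** If $R$ is simple and $0<r<\sigma_{\min}(R)$, use the factors $r/r_i$. Then $\bar R=rI$ and $R^+=rI+Q$.
- **Hold.** If $R=rI+Q$ or $R=rI$, with $r>\|Q\|$, set $\bar R=rI-Q$. The factors are $(r-q_i)/(r+q_i)$ or $1-q_i/r$, respectively, and $R^+=rI$.
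- **Shape.** If $R=rI$, set $\bar R$ equal to any simple positive definite matrix below $rI$, using the eigenbasis of that matrix.

In every case the factors lie in $(0,1)$, are distinct, and are ordered as in Definition 2.

Put $S_0=S_1$, let $M_0,\dots,M_b$ be large integers, and define $r^{(j)}=\tfrac12M_j\sigma_{\min}(S_j)$. Choose the integers in the order $M_b,\dots,M_0$, so that $r^{(j-1)}>M_j\sigma_{\max}(S_j)$. A *reset to $r$* is a flatten step followed by a hold step. The schedule is as follows.

1. Start from $R(0)=M_0S_0$, wait until time $k_1$, and reset to $r^{(0)}$.
2. For $j=1,\dots,b$, shape to $M_jS_j$, wait for $M_j-1$ steps, and reset to $r^{(j)}$.
3. From the resulting time $N$ onward, hold.

First consider the limit in which all waiting factors equal one. For large $M_0$, the matrices $R(k)/M_0$ with $k\le k_1$ are close to $S_0$. They are therefore simple and have condition number below $K_1$, and $\|L(k)\|<\eta$ for $k<k_1$.

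In phase $j$ before the reset, the information matrices are $M_jS_j+iQ$ with $0\le i\le M_j$. Their condition numbers are below $K_1$, because $\sigma_{\max}-K_1\sigma_{\min}$ is a convex function. The last of them is simple. The transition matrices of these steps telescope to

$$
(M_jS_j+M_jQ)^{-1}M_jS_j=(I+S_j^{-1}Q)^{-1}.
$$

A reset to $r$ contributes $(I-Q/r)(I+Q/r)^{-1}$. As $r\to\infty$, this matrix tends to $I$ and the condition numbers within the reset tend to one. Thus the required inequalities hold strictly when the $M_j$ are large.

There are finitely many waiting steps, and each satisfies $\|\bar R-R\|\le(1-\lambda_1)\|R\|$. The inequalities therefore persist for waiting factors sufficiently close to one. So does the simplicity of the matrices to be flattened.

*Part (b).* Write $R=\operatorname{diag}(r_0,R')$ and $\bar R=\operatorname{diag}(\bar r_0,\bar R')$, and put $\lambda_0=\bar r_0/r_0$. Let $q=\|Q\|$, assume $q_0\ge6Kq$, and fix $K_1<K_2<K_3<K$. The integers $M_j$ are chosen after $q_0$, so that all $q_0/r^{(j)}$ are as small as needed.

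The block $R'$ follows the schedule above, with extra hold steps in each reset. We maintain three properties:

- $\lambda_0$ is smaller than every factor of the block;
- $r_0>\sigma_{\max}(R')$ and $\bar r_0>\sigma_{\max}(\bar R')$;
- $\kappa(R)\le K$ and $\kappa(\bar R)\le K$.

*Initial segment.* Take $r_0(0)=K_3M_0\sigma_{\min}(S_0)$ and wait in all coordinates. For large $M_0$, the three properties hold, and $r_0>K_2\sigma_{\min}(R')$ at time $k_1$.

*Flatten.* On entry, $r_0>K_2\sigma_{\min}(R')\ge(K_2/K_1)\sigma_{\max}(R')$. Set $\bar r_0=(K_2/K_1)r$. Then $\lambda_0<r/\sigma_{\max}(R')$, which is the smallest factor of the block.

*Hold within a reset.* Use $\lambda_0=1-3q/r$, which is less than $(r-q)/(r+q)$. While $r_0\le K_2r$, each step raises $r_0$ by an amount between $q_0/2$ and $q_0$. Repeat until $r_0>K_2r$. For large $r$, this takes at least one and at most $2Kr/q_0$ steps. Throughout, $\bar r_0>r$ and $r_0\le K_2r+q_0$. The transition of the lower block over these steps is a power of $I-Q/r$, and it differs from $I$ by at most $2Kq/q_0$.

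*Shape and the following waits.* Set $\bar r_0=K_2\sigma_{\min}(\bar R')$. In the shape step, $r_0>K_2r$ gives $\lambda_0<\sigma_{\min}(\bar R')/r$, which is the smallest factor of the block. After each of these steps, Weyl's inequality gives

$$
K_2\sigma_{\min}(R')+q_0/2\le r_0\le K_2\sigma_{\min}(R')+q_0 .
$$

Hence the next waiting step has $\lambda_0\le1-q_0/(2r_0)$. This is below the factors of the block once those are close enough to one. The displayed inequality also supplies the entry condition for the next flatten step.

*Final hold.* Set $\bar R=R-\operatorname{diag}(q_0,Q)$ at every step. Since $r_0\le Kr$, we have $\lambda_0=1-q_0/r_0\le1-6q/r$, which is below the factors of the block.

In every stage, the second and third properties follow from the stated bounds, because $\kappa(R'),\kappa(\bar R')\le K_1<K_2<K$ and $q_0/r^{(j)}$ is small. All steps are therefore ReEF steps.

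The largest factor multiplies $\sigma_{\min}(R')$ and produces an eigenvalue of $\bar R'$, which is less than $\bar r_0=\lambda_0r_0$. Thus $\lambda_{\max}/\lambda_0<\kappa(R)$ at every step. Only finitely many different steps occur, so Assumption 1 holds with a single $\rho<1$.

Finally, the $b+1$ groups of hold steps each perturb the product by a factor within $2Kq/q_0$ of the identity. For sufficiently large $q_0/q$, the lower block of $\Psi(N,k_1)$ is therefore within $\eta$ of $T$. ∎
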